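# Relaying with Channel Output Feedback: In White Gaussian Noise the Gap to the Cut-Set Bound Has Exact Order 1/SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the three-terminal Gaussian relay channel is unknown when the destination's output is fed back to the source alone. For noiseless feedback and independent ARMA noises, Agrawal, Love and Balakrishnan gave a lower bound based on a linear filter at the relay. We give a new lower bound for the same channel, using a nonlinear relay, and a new upper bound for white noise. In white noise, the two bounds place the capacity strictly below the cut-set bound, and within 0.112 bit of it, for all positive powers and noise variances. When the source power $\rho$ grows, with the noises and the relay-to-source power ratio fixed, the white-noise gap has exact order $1/\rho$, whereas linear relaying loses a constant. In the same limit we determine the capacity under ARMA noise to within $O(\rho^{-1/2})$.

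## I. Introduction

Noiseless feedback lets a transmitter approach capacity by repeatedly sending a scaled copy of the receiver's estimation error. This is the scheme of Schalkwijk and Kailath (SK) [2]. Kim [3] extended it to auto-regressive moving average (ARMA) noise, and Fay and Sabag [4] recently closed a gap in the proof that the extension is optimal.

Less is known for relay channels. The basic tools are the decode-and-forward, compress-and-forward and cut-set bounds of Cover and El Gamal [5]. Without feedback, the cut-set bound is loose for Gaussian relay channels [6], [7]. Gohari and Kramer [8] improve on it by dependence balance.

Feedback from the destination to the *relay* makes the cut-set bound achievable on memoryless channels [5]. For feedback to the *source* alone, Gabbai and Bross [9] and Bross and Wigger [10] gave block-Markov schemes, and [10] also combined SK coding with amplify-and-forward. Agrawal, Love and Balakrishnan [1, Theorem 1] generalized the latter rate to ARMA noise and an $L$-tap relay filter. We know of no earlier result that decides whether this kind of feedback attains the cut-set bound, either exactly or in the high signal-to-noise ratio (SNR) limit.

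We answer both questions for white noise and noiseless feedback. All high-SNR statements keep the noises and the relay-to-source power ratio fixed.

- Theorem 1 is an explicit lower bound for ARMA noise. It is within $O(\rho^{-1/2})$ of capacity (Corollary 3).
- Theorem 2 is an upper bound for white noise. It shows that the cut-set bound is never attained (Corollary 1). With Theorem 1, it shows that the gap is $\Theta(1/\rho)$ (Corollary 2).
- At high SNR, Theorem 1 exceeds the bound of [1] by a constant for every fixed $L$. In white noise it exceeds the best rate of all linear relays by a constant (Proposition 2).

In our code, the source quantizes the SK error and transmits the quantization error. The relay decodes the quantization points and forwards a hash of them. Transmitting a quantization error is an idea from modulo-lattice modulation [11], which was combined with SK coding in [12]. For broadcast channels, describing fed-back outputs to a receiver appears in [13], and [14] shows that feedback can replace receiver cooperation at high SNR. Our forwarding step is that of [5], and our error analysis uses the Poisson matching lemma [15].

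The upper bound combines an auxiliary receiver, in the spirit of [7], [8], with Verdú's formula for relative entropy [16]. Its central entropy-power estimate is related in form to Courtade's inequality [17].

Section II sets up the model and Section III proves the two bounds. Section IV evaluates them, and Section V lists what remains open.

### Notation

Vectors and matrices are boldface, and logarithms are natural. We write $\varphi_\tau$ for the density of $\mathcal N(0,\tau\mathbf I)$, $\mathrm{KL}$ for relative entropy, and $\oint$ for the average over $\omega\in[-\pi,\pi]$. The conditional entropy power of a vector in $\mathbb R^N$ is $\mathsf N(\cdot|\cdot)=e^{2h(\cdot|\cdot)/N}/(2\pi e)$. It is at most the per-coordinate mean square error of any estimator based on the conditioning variables.

*Definition 1:* An *ARMA process* is the stationary output of a stable, causal, nonzero rational filter driven by white Gaussian noise.

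*Definition 2:* A *shear* of $\mathbb R^N$ adds to each coordinate a Borel function of the earlier coordinates. It is a bijection that preserves Lebesgue measure, and hence differential entropy.

*Definition 3:* For $P,s,\zeta>0$, put $D=Ps/(P+s)$. Let $F$ be the supremum of the numbers $f\in(0,D)$ with
$$P(D-f)(P\zeta+f^2)>D^2\zeta(P-f), \tag{1}$$
and define
$$R_0(P,s,\zeta)=\tfrac12\log\Big[\Big(1+\frac Ps\Big)\Big(1+\frac F\zeta\Big)\Big].$$

The value $f=D/2$ satisfies (1), and at $f=D$ the opposite strict inequality holds. So $F<D$, the two sides of (1) agree at $F$, and
$$F\ge D/2,\qquad D-F\le D^2/P. \tag{2}$$
Since (1) is an open condition, $R_0$ is lower semicontinuous.

## II. Mathematical Formulation

### A. Three-Terminal Relay

As in [1], the relay and the destination observe
$$u[k]=x[k]+w[k],\qquad y[k]=x[k]+v[k]+z[k],\qquad 1\le k\le N.$$
The noises $w$ and $z$ are independent ARMA processes with variances $\sigma^2$ and $1$ and spectra $S_w$ and $S_z$. The message $M$ is uniform and independent of the noises.

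The source input $x[k]$ is a Borel function of $M$ and $y[1],\dots,y[k-1]$. The relay input $v[k]$ is a Borel function of $u[1],\dots,u[k-1]$. The power constraints are
$$E\|\mathbf x\|^2\le N\rho,\qquad E\|\mathbf v\|^2\le N\gamma\rho,$$
and $\rho,\gamma,\sigma>0$. The capacity is denoted $C_{\rm FB}$.

For a correlation coefficient $r$, put
$$P=(1-r^2)\rho,\qquad \Gamma(r)=1+\gamma+2r\sqrt\gamma .$$
In white noise the cut-set bound is $C_{\rm cut}=\max_{0\le r\le1}\min\{R_1(r),R_2(r)\}$, where
$$R_1(r)=\tfrac12\log(1+\rho\Gamma(r)),\qquad R_2(r)=\tfrac12\log\big[(1+P/\sigma^2)(1+D)\big]$$
and $D=P\sigma^2/(P+\sigma^2)$. The maximizer $r_*$ is unique and does not depend on $\rho$. If $\gamma\sigma^2\ge1$, then $r_*=0$ and $C_{\rm cut}=R_2(0)$. Otherwise $0<r_*<1$ and $R_1(r_*)=R_2(r_*)$.

### B. Problem Reformulation

For upper bounds, we append two channel uses with deterministic inputs so that both power constraints hold with equality. We then define
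$$r=\frac{E\langle\mathbf x,\mathbf v\rangle}{N\rho\sqrt\gamma},\qquad c=\frac r{\sqrt\gamma}.$$
It follows that
$$E\|\mathbf x+\mathbf v\|^2=N\rho\Gamma(r),\quad E\|\mathbf x-c\mathbf v\|^2=NP,\quad E\langle\mathbf x-c\mathbf v,\mathbf v\rangle=0. \tag{3}$$
Given a sequence of codes, we pass to a subsequence on which $r$ converges.

For the lower bound we use a variant of the circulant reduction to parallel channels [18].

**Lemma 1.** *Divide $[0,\pi]$ into $m$ equal intervals, and let $s_j,\zeta_j$ be the suprema of $S_w,S_z$ on the $j$th. Divide time into blocks of length $n$. There are orthogonal subspaces $E_1,\dots,E_m\subset\mathbb R^n$, of dimension $n/m-O(1)$, such that the projections of the noises onto them are independent across subspaces and blocks. On $E_j$ their covariances are at most $s_j\mathbf I$ and $\zeta_j\mathbf I$.*

*Proof.* Take a stable state-space realization of $z$. In each block, replace the initial state by the unique state that the block's innovations return to itself after $n$ steps. The resulting output $\mathbf z^\circ$ depends only on that block's innovations. Its covariance is circulant, with eigenvalues $S_z(2\pi l/n)$. Moreover, $\mathbf z-\mathbf z^\circ$ lies in a fixed subspace whose dimension is at most that of the state.

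Do the same for $w$. Let $E_j$ consist of the vectors that are orthogonal to these two fixed subspaces and lie in the span of the real Fourier vectors with frequency in interval $j$. ∎

The receivers can add independent Gaussian vectors to make the covariances exactly $s_j\mathbf I$ and $\zeta_j\mathbf I$. We draw these vectors as part of the random code, so the source can reproduce the destination's modified output.

## III. Noiseless Channel Output Feedback

### A. A Code for One White Subchannel

We use the following result of Li and Anantharam [15, Definition 1 and Lemma 2].

**Lemma 2.** *Let $\{(\mathsf p_l,T_l)\}$ be a Poisson process on $\Omega\times\mathbb R_+$ with intensity $\mu\times\mathrm{Leb}$, where $\Omega$ is Polish and $\mu$ is $\sigma$-finite. Say that a $\mu$-density $p$ selects the point $\mathsf p_l$ minimizing $T_l/p(\mathsf p_l)$. The selected point has density $p$.*

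*Suppose an encoder selects $\mathsf p$ with $p(\cdot|X)$, where $X$ is independent of the process. Suppose a decoder selects with $q(\cdot|Y)$, where $Y$ is conditionally independent of the process given $(X,\mathsf p)$. The two selections differ with probability at most $E\min\{1,p(\mathsf p|X)/q(\mathsf p|Y)\}$.*

**Proposition 1.** *Consider $u=x+w$ and $y=x+z$, with independent white noises of variances $s$ and $\zeta$, and with $y$ fed back after each block. Let $R_0=R_0(P,s,\zeta)$, $C_0=\frac12\log(1+P/\zeta)$ and $\epsilon>0$. For every large $B$ there are random codes on $B$ blocks of length $n$ with the following properties as $n\to\infty$.*

1. *The message rate is at least $R_0-\epsilon$.*
2. *The source computes a label of rate at most $(R_0-C_0)^++\epsilon$, which the relay recovers from $u$ with probability tending to one.*
3. *The destination recovers the message from $y$ and the label with probability tending to one.*
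4. *Averaged over the code, each input block is $\mathcal N(0,P\mathbf I)$ and is independent of that block's noise.*

*Proof.* **Parameters.** Choose $f$ satisfying (1) and close to $F$. Set
$$q=\frac f\zeta,\qquad G=\frac{P+q^2\zeta}{f+q^2\zeta}>1,\qquad A=\frac{1-1/G}{1/f-1/D},\qquad V=GA,$$
$$k^2=\frac{A}{f+q^2\zeta},\qquad K=k(1+q),\qquad \chi=\frac1P-\frac1V,$$
with $k>0$. Since $1/D=1/P+1/s$, we have
$$\frac1A+\chi+\frac1s=\frac1f,\qquad \frac Af=\frac{D\zeta(P-f)}{(P\zeta+f^2)(D-f)}<1+\frac Ps,\qquad K^2=\frac Af\Big(1+\frac f\zeta\Big). \tag{4}$$
The inequality in (4) is (1), and it becomes an equality as $f\to F$. Thus $\log K\le R_0$ and $\log K\to R_0$. In the limit, (4) also gives $V=D(1+GP/s)>P$.

We may therefore assume that $K>1$, $\log K>R_0-\epsilon/2$ and $V>P$. Put $\beta=P/V$ and $\nu=P(1-\beta)$. Then $\beta^2V+\nu=P$ and $\chi=(1-\beta)^2/\nu$. Finally, let
$$A'=\frac{K^2-1}{\chi+1/\zeta},\qquad a_1=\min\{A,A'\},\qquad J=\big\lceil e^{n[(\log K-C_0)^++\epsilon/2]}\big\rceil .$$

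**Encoding.** Draw independent codewords $\mathbf c(m)\sim\mathcal N(0,a_1\mathbf I)$ and a public dither $\mathbf d\sim\mathcal N(0,(V-a_1)\mathbf I)$. Let $\mathbf t_1=\mathbf c(M)+\mathbf d$.

Each block has its own Poisson process of triples $(\boldsymbol\lambda,\boldsymbol\Theta,\ell)$. The measure $\mu$ is the product of Lebesgue measure on $\mathbb R^n$, Haar probability on the orthogonal group, and the uniform law on $\{1,\dots,J\}$.

In block $i$, the source selects $(\boldsymbol\lambda_i,\boldsymbol\Theta_i,\ell_i)$ with the density $\varphi_\nu(\boldsymbol\lambda-(1-\beta)\mathbf t_i)$. It then sets
$$\boldsymbol\xi_i=\mathbf t_i-\boldsymbol\lambda_i,\qquad \mathbf x_i=\boldsymbol\Theta_i\boldsymbol\xi_i,$$
$$\mathbf t_{i+1}=K\boldsymbol\xi_i-kq\,\boldsymbol\Theta_i^T\mathbf y_i=k(\boldsymbol\xi_i-q\,\boldsymbol\Theta_i^T\mathbf z_i). \tag{5}$$
The label is $(\ell_1,\dots,\ell_B)$.

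By Lemma 2, $\boldsymbol\xi_i=\beta\mathbf t_i+\mathbf n_i$ with a fresh $\mathbf n_i\sim\mathcal N(0,\nu\mathbf I)$. The rotated noises are again independent and white. So the coordinates of $\mathbf d$, $\mathbf t_i$, $\boldsymbol\lambda_i$, $\boldsymbol\xi_i$ and the rotated outputs form $n$ independent copies of one jointly Gaussian system. By induction, the coordinates of $\mathbf t_i$ and $\boldsymbol\xi_i$ have variances $V$ and $P$. This proves property 4.

**Tracking.** Consider either receiver, with output $\mathbf o_i$ and noise variance $\tau\in\{s,\zeta\}$. To bound the probability of a first error, we may give it the true triples of all earlier blocks. Write $\tilde{\mathbf o}_i=\boldsymbol\Theta_i^T\mathbf o_i$ and $\mathcal H_i=(\mathbf d,\boldsymbol\lambda_l,\tilde{\mathbf o}_l:l<i)$.

Let $a_i$ be the per-coordinate variance of $\mathbf t_i$ given $\mathcal H_i$. Given $\mathcal H_i$, each coordinate pair of $(\boldsymbol\lambda_i,\tilde{\mathbf o}_i)$ has covariance determinant $\nu\delta_i$, where
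$$\delta_i=a_i+\tau+\tau\chi a_i .$$
Once this pair is also known, $\boldsymbol\xi_i$ has conditional variance $f_i=(1/a_i+\chi+1/\tau)^{-1}$.

At the relay, (5) gives $a_{i+1}=k^2(f_i+q^2\zeta)$. By (4) and induction, $a_i\le A$, so
$$\delta_i\le sA/f<P+s. \tag{6}$$
At the destination, (5) gives $a_{i+1}=K^2f_i$. This increasing recursion has fixed point $A'$. Hence $a_i\le A'$ and
$$\delta_i\le\zeta K^2. \tag{7}$$

**Decoding the triples.** Let $p_i$ be the density of $(\boldsymbol\lambda_i,\tilde{\mathbf o}_i)$ given $\mathcal H_i$. The relay selects with the density
$$\frac{p_i(\boldsymbol\lambda,\boldsymbol\Theta^T\mathbf o_i)}{\bar p_i(\mathbf o_i)},\qquad \bar p_i(\mathbf o)=\iint p_i(\boldsymbol\lambda,\boldsymbol\Theta^T\mathbf o)\,d\boldsymbol\lambda\,d\boldsymbol\Theta .$$
The destination uses the same expression, with its own $p_i$, multiplied by $J\,1\{\ell=\ell_i\}$.

The density $\bar p_i$ is isotropic. It equals the conditional density of $\|\tilde{\mathbf o}_i\|^2$ at $\|\mathbf o\|^2$, divided by $\pi^{n/2}\|\mathbf o\|^{n-2}/(n/2-1)!$. For $n\ge3$ that conditional density is at most $1/(2\tau)$. Indeed, two coordinates orthogonal to the conditional mean contribute an independent exponential variable of mean at least $2\tau$.

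Since $\|\mathbf o_i\|^2/n\to P+\tau$, Stirling's formula gives
$$\tfrac1n\log\bar p_i(\mathbf o_i)\le-\tfrac12\log 2\pi e(P+\tau)+o(1)$$
in probability. Apply the law of large numbers to the two remaining Gaussian densities. The normalized logarithm of the ratio in Lemma 2 is then at most
$$\tfrac12\log\frac{\delta_i}{P+\tau}+o(1),$$
with $\frac1n\log J$ subtracted at the destination. By (6) and (7), the limiting bound is negative at both receivers. Both therefore recover all $B$ triples with probability tending to one. This proves property 2.

**Decoding the message.** By (5), $\mathbf t_{i+1}-K\mathbf t_i$ is now known to the destination. It can thus compute $\hat{\mathbf c}=\mathbf c(M)-K^{-B}\mathbf t_{B+1}$. With probability tending to one, $\mathbf c(M)$ lies within distance $K^{-B}\sqrt{2nV}$ of $\hat{\mathbf c}$.

Any other codeword is independent of $\hat{\mathbf c}$. Multiplying the volume of the ball by the maximum of the codeword density, we find that it falls in the ball with probability at most $(2eVK^{-2B}/a_1)^{n/2}$. Every rate below $\log K-\frac1{2B}\log(2eV/a_1)$ is therefore decodable. This proves properties 1 and 3. ∎

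### B. A Lower Bound on Capacity

**Theorem 1.** *For independent ARMA noises and noiseless destination-to-source feedback, $C_{\rm FB}\ge R_{\rm LB}$, where*
$$R_{\rm LB}=\sup_{0\le r<1}\min\Big\{\oint\tfrac12\log\Big(1+\frac{\rho\Gamma(r)}{S_z}\Big),\ \oint R_0\big((1-r^2)\rho,S_w,S_z\big)\Big\}.$$

*Proof.* Fix $r$ and apply Lemma 1. For subspace $j$, put
$$R^{(j)}=R_0(P,s_j,\zeta_j),\quad C^{(j)}=\tfrac12\log\Big(1+\frac P{\zeta_j}\Big),\quad I^{(j)}=\tfrac12\log\Big(1+\frac{(\sqrt\gamma+r)^2\rho}{P+\zeta_j}\Big).$$
A bar will denote the average over $j$. Let $W=\overline{(R-C)^+}$ and fix $\tau\in[0,1]$.

A *session* consists of $B$ blocks and uses fresh codebooks. In each subspace with $R^{(j)}>C^{(j)}$, use Proposition 1 on a fraction $\tau$ of the dimensions. On all other dimensions use an ordinary Gaussian code of power $P$. Up to arbitrarily small errors, a session has message rate $\bar C+\tau W$ and label rate $\tau W$.

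In the next session, the relay sends the label with a Gaussian codeword $\mathbf v$ of power $\gamma\rho$, coding separately in each block and subspace. The source adds $(r/\sqrt\gamma)\mathbf v$ to its input, for a total power of $\rho$. The relay removes this signal from its observation, and the source removes the combined signal from the feedback.

By property 4, the destination sees the label codeword in independent Gaussian noise of variance $P+\zeta_j$. It can decode the codeword if $\tau W<\bar I$. It then subtracts the codeword and uses the label to decode the previous session's message.

Use $T$ message sessions, one session to deliver the last label, and one idle session. A terminal falls silent if it would otherwise exceed its energy budget. Because of the idle session and the law of large numbers, the probability that this happens before a decoding error tends to zero. Hence some realization of the random code meets both power constraints and has small error probability.

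Letting $T\to\infty$ and optimizing $\tau$ gives
$$C_{\rm FB}\ge\bar C+\min\{\bar I,W\}\ge\min\{\bar C+\bar I,\ \bar R\}.$$
Here $C^{(j)}+I^{(j)}=\frac12\log(1+\rho\Gamma(r)/\zeta_j)$. The spectra are continuous and have finitely many zeros. Fatou's lemma and the lower semicontinuity of $R_0$ complete the proof as $m\to\infty$. ∎

*Remark 1:* In white noise, replacing $F$ by $0$ gives the decode-and-forward rate, and replacing it by $D$ gives the cut-set bound. Since $F\ge D/2$, a value of $r$ slightly above the decode-and-forward optimum shows that Theorem 1 always improves strictly on that rate.

### C. An Upper Bound on Capacity

We need one direction of Verdú's formula [16].

**Lemma 3.** *Let $p,q$ be densities on $\mathbb R^N$ with Gaussian tails. Let $\mathbf s\sim p$ and $\mathbf o_t=t\mathbf s+\sqrt t\,\mathbf g'$, where $\mathbf g'$ is an independent standard Gaussian vector. Let $\boldsymbol\mu_p,\boldsymbol\mu_q$ be the posterior means of $\mathbf s$ given $\mathbf o_t$, computed with priors $p$ and $q$. Then*
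$$\mathrm{KL}(p\|q)\ge\tfrac12\int_0^\infty E\|\boldsymbol\mu_p-\boldsymbol\mu_q\|^2\,dt .$$

This holds in every dimension. If $\mathbf o_t-t\mathbf s$ is realized as a Brownian motion, then $\mathbf o_t$ is a diffusion with drift $\boldsymbol\mu_p$ or $\boldsymbol\mu_q$ under the two priors. Girsanov's theorem and data processing give the inequality.

Define
$$\psi(x)=\int_0^\infty\frac{t\,dt}{(1+t)^2(t+x)} .$$
This function decreases from $\psi(0)=1$ to $\psi(1)=1/2$.

**Theorem 2.** *Suppose both noises are white. There is an $r\in[0,1)$ such that $C_{\rm FB}\le R_1(r)$ and, for every $0<\eta\le\min\{1,\sqrt\gamma/2\}$,*
$$C_{\rm FB}\le R_2(r)-\Lambda\,e^{-4(1+1/\eta)(R_1(r)-C_{\rm FB})}+b^2\eta\big(2+\eta e^{2R_1(r)}\big). \tag{8}$$
*Here $P=(1-r^2)\rho$, $\alpha=P/(P+\sigma^2)$, $D=\alpha\sigma^2$, $b=r(1-\alpha)/\sqrt\gamma$, and*
$$\Lambda=\frac{\alpha D^2\,\psi\big(D/(1+D)\big)}{2P(1+D)^2(1+\sigma^2\eta)\big(1+(1+D)\eta\big)}>0 .$$

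*Proof.* Take codes with rates tending to $R$ and vanishing error probability, normalized as in (3). By Fano's inequality, $H(M|\mathbf y)=o(N)$. Put $\iota=[h(\mathbf y|M)-h(\mathbf z)]/N\ge0$. The Gaussian bound on $h(\mathbf y)$ gives
$$\iota\le R_1(r)-R+o(1). \tag{9}$$

We will compare two posterior laws of the relay's observation. A rate near $R_2(r)$ forces them to be close, while causality keeps them apart.

**Step 1: a reference law.** Let
$$\mathbf n=\mathbf y-\alpha\mathbf u-(1+b)\mathbf v=(1-\alpha)(\mathbf x-c\mathbf v)-\alpha\mathbf w+\mathbf z .$$
The noises at time $k$ are independent of the inputs at time $k$. So (3) gives
$$E\|\mathbf n\|^2=E\langle\mathbf n,\mathbf y\rangle=N(1+D),\qquad E\|\mathbf u-c\mathbf v\|^2=N(P+\sigma^2).$$
Introduce an independent $\mathbf g\sim\mathcal N(0,\eta\mathbf I)$ and the auxiliary output
$$\mathbf a=\mathbf v+\mathbf g+\eta\mathbf y .$$
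With $\mathbf v=\mathbf v(\mathbf u)$, define
$$Q(\mathbf u,\mathbf y,\mathbf a)=(1-b\eta)^N\varphi_{P+\sigma^2}(\mathbf u-c\mathbf v)\,\varphi_\eta(\mathbf a-\mathbf v-\eta\mathbf y)\,\varphi_{1+D}(\mathbf y-b\mathbf a-\alpha\mathbf u-\mathbf v).$$
This is a probability density, because $|b\eta|\le1/2$ and $\mathbf u\mapsto\mathbf u-c\mathbf v$ is a shear.

Under the true law $p$, the argument of the last factor is $\mathbf n-b\mathbf g-b\eta\mathbf y$. Its mean square per coordinate is
$$(1+D)(1-2b\eta)+b^2\eta+b^2\eta^2e^{2R_1(r)}.$$
Also $h(\mathbf u,\mathbf y,\mathbf a)=I(M;\mathbf u,\mathbf y)+h(\mathbf w)+h(\mathbf z)+h(\mathbf g)$. Use these facts and $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. With $\mathcal E$ denoting the last term of (8), we obtain
$$\mathrm{KL}(p_{\mathbf u,\mathbf y,\mathbf a}\|Q)\le N\,[R_2(r)-R+\mathcal E+o(1)].$$
Letting $N\to\infty$ and then $\eta\to0$ shows that $R\le R_2(r)$. We may therefore assume $|r|<1$.

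Passing to the conditional laws given $(\mathbf y,\mathbf a)$ does not increase the divergence. Conditioning $p$ also on $M$ adds $I(M;\mathbf u|\mathbf y,\mathbf a)=o(N)$. Hence
$$\Delta:=\tfrac1NE\,\mathrm{KL}\big(p_{\mathbf u|M,\mathbf y,\mathbf a}\,\|\,Q_{\mathbf u|\mathbf y,\mathbf a}\big)\le R_2(r)-R+\mathcal E+o(1). \tag{10}$$

**Step 2: the two posteriors.** Change variables by the shear $\mathbf s=\mathbf u-\sigma^2\mathbf v(\mathbf u)$, and put $\kappa=\alpha/(1+D)$. Given $M$, the true density of $(\mathbf u,\mathbf y,\mathbf a)$ is
$$\varphi_{\sigma^2}(\mathbf u-\mathbf x)\,\varphi_1(\mathbf y-\mathbf x-\mathbf v)\,\varphi_\eta(\mathbf a-\mathbf v-\eta\mathbf y),\qquad\mathbf x=\mathbf x(M,\mathbf y).$$
In its exponent the terms $\pm\langle\mathbf v,\mathbf y\rangle$ cancel. The only remaining coupling of $\mathbf u$ with $(M,\mathbf y)$ is $\langle\mathbf s,\mathbf x\rangle/\sigma^2$.

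In the exponent of $Q$, the coupling of $\mathbf u$ with $\mathbf y$ is
$$\frac{\langle\alpha\mathbf u+\mathbf v,\mathbf y\rangle}{1+D}-\langle\mathbf v,\mathbf y\rangle=\kappa\langle\mathbf s,\mathbf y\rangle .$$
Consequently
$$p(\mathbf s|M,\mathbf y,\mathbf a)\propto f_1(\mathbf s,\mathbf a)e^{\langle\mathbf s,\mathbf x\rangle/\sigma^2},\qquad Q(\mathbf s|\mathbf y,\mathbf a)\propto f_2(\mathbf s,\mathbf a)e^{\kappa\langle\mathbf s,\mathbf y\rangle}. \tag{11}$$
The functions $f_1,f_2$ are positive. They have Gaussian tails in $\mathbf s$, since their exponents have negative definite quadratic parts in $(\mathbf u,\mathbf v)$.

**Step 3: separating the posterior means.** Apply Lemma 3 to (11), and put $\mathbf o'=\mathbf o_t+\kappa\mathbf y$. The posterior mean $\boldsymbol\mu_Q$ is a function of $(\mathbf a,\mathbf o')$. The true posterior mean is
$$\boldsymbol\mu_p=\nabla\Phi\big(\mathbf o'+\mathbf x/\sigma^2-\kappa\mathbf y\big),\qquad \Phi(\boldsymbol\theta)=\log\int f_1(\mathbf s,\mathbf a)e^{\langle\mathbf s,\boldsymbol\theta\rangle-t\|\mathbf s\|^2/2}\,d\mathbf s .$$
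The map $\nabla\Phi$ is smooth and injective. Its Jacobian at this argument is $\boldsymbol\Sigma=\mathrm{Cov}(\mathbf s|M,\mathbf y,\mathbf a,\mathbf o_t)\succ0$.

For fixed $M$, the map $\mathbf y\mapsto\mathbf x/\sigma^2-\kappa\mathbf y$ is $-\kappa$ times a shear, because the feedback is strictly causal. A change of variables therefore gives
$$h(\boldsymbol\mu_p|M,\mathbf a,\mathbf o')=h(\mathbf y|M,\mathbf a,\mathbf o')+N\log\kappa+E\log\det\boldsymbol\Sigma .$$
The Gaussian entropy bound gives $E\log\det\boldsymbol\Sigma\ge N\log\mathsf N(\mathbf s|M,\mathbf y,\mathbf a,\mathbf o_t)$. The terms on the right of the identity are finite, by the second moment bounds and Step 4. Viewing $\boldsymbol\mu_Q$ as an estimator of $\boldsymbol\mu_p$, we conclude that
$$\tfrac1NE\|\boldsymbol\mu_p-\boldsymbol\mu_Q\|^2\ge\kappa^2\,\mathsf N(\mathbf y|M,\mathbf a,\mathbf o')\,\mathsf N(\mathbf s|M,\mathbf y,\mathbf a,\mathbf o_t)^2. \tag{12}$$

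**Step 4: the two entropy powers.** We have $h(\mathbf y|M,\mathbf u)=h(\mathbf w)+h(\mathbf z)-h(\mathbf u|M)$ and $h(\mathbf u|M)\le h(\mathbf u-c\mathbf v)$. Thus $\mathsf N(\mathbf y|M,\mathbf u)\ge1-\alpha$.

Given $\mathbf u$, the pair $(\mathbf a,\mathbf o')$ is equivalent to $(\eta\mathbf n+\mathbf g,\ \kappa\mathbf n+\sqrt t\,\mathbf g')$. This is an observation of $\mathbf n$ in Gaussian noise of precision $\eta+\kappa^2/t$. Bounding its information by the Gaussian capacity gives
$$\mathsf N(\mathbf y|M,\mathbf a,\mathbf o')\ge\mathsf N(\mathbf y|M,\mathbf u,\mathbf a,\mathbf o')\ge\frac{1-\alpha}{1+(1+D)(\eta+\kappa^2/t)}. \tag{13}$$

Next put $\hat{\mathbf v}=\mathbf v+\mathbf g$. Knowing $(\mathbf y,\mathbf a)$ is equivalent to knowing $(\mathbf y,\hat{\mathbf v})$, so
$$h(\mathbf s|M,\mathbf y,\mathbf a)=h(\mathbf w)+h(\mathbf z)+h(\mathbf g)-h(\mathbf y,\hat{\mathbf v}|M).$$
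Let $\mathcal F_k=(M,y[1],\dots,y[k-1])$. Given $\mathcal F_k$, the output $y[k]$ observes $v[k]$ with precision $1$, and the pair $(y[k],\hat v[k])$ observes it with precision $1+1/\eta$. Mutual information is concave in the precision and vanishes at zero [19]. Hence
$$\begin{aligned}h(\mathbf y,\hat{\mathbf v}|M)-h(\mathbf z)-h(\mathbf g)&\le\sum_kI(v[k];y[k],\hat v[k]\,|\,\mathcal F_k)\\&\le(1+1/\eta)\sum_kI(v[k];y[k]\,|\,\mathcal F_k)=(1+1/\eta)N\iota .\end{aligned}$$

Finally, $\mathbf s-\mathbf x+\sigma^2\hat{\mathbf v}=\mathbf w+\sigma^2\mathbf g$ has per-coordinate variance $V_s=\sigma^2(1+\sigma^2\eta)$. Therefore $I(\mathbf s;\mathbf o_t|M,\mathbf y,\mathbf a)\le\frac N2\log(1+tV_s)$, and
$$\mathsf N(\mathbf s|M,\mathbf y,\mathbf a,\mathbf o_t)\ge\frac{\sigma^2e^{-2(1+1/\eta)\iota}}{1+tV_s}. \tag{14}$$

**Step 5: integration.** Insert (13) and (14) into (12), and integrate over $t$. Lemma 3 yields
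$$\Delta\ge\frac{\kappa^2(1-\alpha)\sigma^4\,\psi(x_0)}{2V_s(1+(1+D)\eta)}\,e^{-4(1+1/\eta)\iota},\qquad x_0=\frac{D(\alpha+D\eta)}{(1+D)(1+(1+D)\eta)}\le\frac D{1+D}.$$
Since $1-\alpha=D/P$, the right side is at least $\Lambda e^{-4(1+1/\eta)\iota}$.

Combine this with (9) and (10), taking $R=C_{\rm FB}$, and let $N\to\infty$. The limit $r$ does not depend on $\eta$. If it is negative, replacing it by $|r|$ only weakens both claimed inequalities. ∎

## IV. Specialized Results

### A. White Noise at Any SNR

**Corollary 1.** *In white noise, for all $\rho,\gamma,\sigma>0$,*
$$0<C_{\rm cut}-C_{\rm FB}\le C_{\rm cut}-R_{\rm LB}\le\tfrac12\log\tfrac76\qquad(\text{less than }0.112\text{ bit}).$$

*Proof.* Suppose $C_{\rm FB}=C_{\rm cut}$. The $r$ of Theorem 2 satisfies $C_{\rm FB}\le\min\{R_1(r),R_2(r)\}$, so $r=r_*$. If $\gamma\sigma^2\ge1$, then $b=0$ and (8) gives $C_{\rm FB}<R_2(0)$. Otherwise the exponent in (8) vanishes, and letting $\eta\to0$ gives $C_{\rm FB}<R_2(r_*)$. Both conclusions are contradictions.

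For the last inequality, take $r=r_*$ in Theorem 1. It suffices to show that $F\ge f:=(6D-1)/7$. If $f\le1/5$, then $f\le D/2$ and (2) applies.

Suppose $f>1/5$. We have $f<D<P$, and the inequality of arithmetic and geometric means gives
$$\frac{P(P+f^2)}{P-f}=(P-f)+2f+f^2+\frac{f^2(1+f)}{P-f}\ge f\big(2+f+2\sqrt{1+f}\big).$$
Condition (1) asks that the left side exceed $D^2/(D-f)=(7f+1)^2/(6(1+f))$. Since $(1+f)^{3/2}\ge1+3f/2$, it is enough that
$$6f(4+6f+f^2)-(7f+1)^2=6f^3-13f^2+10f-1>0.$$
This cubic is increasing and is positive at $1/5$. ∎

Table I compares the rates in nats. Its first two rate columns are the usual Gaussian evaluations of the schemes in [5].

**Table I.** White noise, $\gamma=\sigma^2=1$.

| $\rho$ | Decode-and-forward | Compress-and-forward | One tap [1], [10] | Theorem 1, $r=0$ | Cut-set |
|---|---|---|---|---|---|
| 1 | 0.347 | 0.405 | 0.441 | 0.499 | 0.549 |
| 10 | 1.199 | 1.328 | 1.236 | 1.503 | 1.522 |
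| 100 | 2.308 | 2.450 | 2.312 | 2.649 | 2.652 |

### B. White Noise at High SNR

**Corollary 2.** *In white noise, with $\gamma$ and $\sigma$ fixed, $C_{\rm cut}-C_{\rm FB}=\Theta(1/\rho)$ as $\rho\to\infty$. If $\gamma\sigma^2<1$, then every limit point of $\rho(C_{\rm cut}-C_{\rm FB})$ lies in*
$$\Big[\frac{\psi(\sigma^2/(1+\sigma^2))}{1+\sigma^2}\,c_0,\ c_0\Big],$$
*where*
$$c_0=\frac{\vartheta\,\sigma^4}{2(1-r_*^2)(1+\sigma^2)},\qquad\vartheta=\frac{\sqrt\gamma}{\sqrt\gamma+r_*(1+\sigma^{-2})}.$$

*Proof.* By (2), uniformly for $r$ near $r_*$,
$$R_2(r)-R_0(P,\sigma^2,1)\le\frac{\sigma^4+o(1)}{2P(1+\sigma^2)}. \tag{15}$$
So the gap is $O(1/\rho)$. The $r$ of Theorem 2 therefore satisfies $\min\{R_1(r),R_2(r)\}\ge C_{\rm cut}-O(1/\rho)$.

Suppose $\gamma\sigma^2\ge1$. Then $r^2=O(1/\rho)$, so $b^2=O(\rho^{-3})$. For fixed $\eta$, the last term of (8) is $O(\rho^{-2})$, the exponent is bounded, and $\Lambda$ has order $1/\rho$. Since $R_2(r)\le C_{\rm cut}$, the gap is at least a positive constant times $1/\rho$.

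Suppose $\gamma\sigma^2<1$. The slopes of $R_1$ and $R_2$ at $r_*$ tend to $p_1$ and $-p_2$, where
$$p_1=\frac{\sqrt\gamma}{(1-r_*^2)(1+\sigma^{-2})},\qquad p_2=\frac{r_*}{1-r_*^2}.$$
Their second derivatives are bounded near $r_*$, and both functions are monotone. Hence $r=r_*+O(1/\rho)$, and for fixed $\eta$ the exponential in (8) tends to one. Because $\vartheta=p_1/(p_1+p_2)$,
$$(1-\vartheta)R_1(r)+\vartheta R_2(r)=C_{\rm cut}+o(1/\rho).$$

Average the two inequalities of Theorem 2 with these weights. The limit of $\rho$ times the last term of (8) is $O(\eta^2)$. Letting $\rho\to\infty$ and then $\eta\to0$ gives the left endpoint.

For the right endpoint, use (15) and Theorem 1 with $r=r_*-c_0/(p_1\rho)$. ∎

The ratio of the two endpoints is at most $2(1+\sigma^2)$, and it tends to one as $\sigma\to0$.

### C. ARMA Noise at High SNR

**Corollary 3.** *Fix $\gamma$ and the two ARMA noises. As $\rho\to\infty$, both $C_{\rm FB}$ and $R_{\rm LB}$ equal*
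$$\tfrac12\log\rho-\tfrac12\oint\log S_z+\tfrac12\max_{0\le r<1}\min\Big\{\log\Gamma(r),\ \log(1-r^2)+\oint\log\Big(1+\frac{S_z}{S_w}\Big)\Big\}+O(\rho^{-1/2}).$$

*Proof.* By (2),
$$e^{2R_0(P,S_w,S_z)}\ge\frac{P}{P+S_w}\cdot P\Big(\frac1{S_w}+\frac1{S_z}\Big).$$
Also $\oint\log(1+S_w/P)\le\sigma^2/P$. So $R_{\rm LB}$ is at least the main term minus $O(1/\rho)$.

For the converse, use (3) and the entropy rate $\frac12\oint\log(2\pi eS)$ of a stationary Gaussian process with spectrum $S$. Since $h(\mathbf y|M)\ge h(\mathbf y|M,\mathbf w)=h(\mathbf z)$, the triangle inequality in $L^2$ gives
$$C_{\rm FB}\le\log\big(\sqrt{\rho\Gamma(|r|)}+1\big)-\tfrac12\oint\log S_z .$$

Next, $h(\mathbf u,\mathbf y|M)=h(\mathbf w)+h(\mathbf z)$. The map $(\mathbf u,\mathbf y)\mapsto(\mathbf u-c\mathbf v,\ \mathbf y-\mathbf v-\mathbf u)$ is a shear, and its second component is $\mathbf z-\mathbf w$. Thus $h(\mathbf u,\mathbf y)\le h(\mathbf u-c\mathbf v)+h(\mathbf z-\mathbf w)$, and
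$$C_{\rm FB}\le\log(\sqrt P+\sigma)+\tfrac12\oint\log\Big(\frac1{S_w}+\frac1{S_z}\Big).$$
The lower bound keeps $P/\rho$ away from zero. Expanding the two logarithms proves the claim. ∎

The maximum in Corollary 3 is strictly positive, as the choice $r=0$ shows.

### D. Comparison with Filter-and-Forward

A linear relay sends $\mathbf v=\mathbf H\mathbf u$ with $\mathbf H$ strictly lower triangular. In [1, Theorem 1], $\mathbf H$ comes from an $L$-tap filter $H$. The stability requirement there makes the polynomial $1+H$ minimum phase, meaning that it has no zero in the open unit disc.

**Proposition 2.** *Fix $\gamma$ and the noises, allow any source code, and let $\rho\to\infty$.*

*(a) For ARMA noises and fixed $L$, the best rate over all $L$-tap filters with $1+H$ minimum phase is at most $\frac12\log\rho-\frac12\oint\log S_z+o(1)$.*

*(b) For white noises, the best rate $C_{\rm lin}$ over all linear relays satisfies $\liminf(C_{\rm cut}-C_{\rm lin})>0$.*

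*In both cases, $R_{\rm LB}$ is larger by a positive constant for all large $\rho$.*

*Proof.* Suppose $E\|\mathbf n\|^2\le N\nu$, and let $\mathbf T=\mathbf G\mathbf G^T+\epsilon\mathbf I$. The Gaussian entropy bound for $\mathbf T^{-1/2}(\mathbf G\mathbf x+\mathbf n)$ gives
$$h(\mathbf G\mathbf x+\mathbf n)\le\tfrac12\log\det\mathbf T+\tfrac N2\log\big[2\pi e(\sqrt\rho+\sqrt{\nu/\epsilon})^2\big]. \tag{16}$$
No independence between $\mathbf x$ and $\mathbf n$ is needed.

(a) The admissible filters form a compact set. Apply (16) with $\mathbf G=\mathbf I+\mathbf H$ and $\mathbf n=\mathbf H\mathbf w+\mathbf z$, for which $\nu$ is uniformly bounded. By Szegő's theorem, $\frac1N\log\det\mathbf T\to\oint\log(|1+H|^2+\epsilon)$.

By Jensen's formula, this limit decreases to zero with $\epsilon$. By Dini's theorem, it does so uniformly over the filters. Subtracting $h(\mathbf y|M)\ge h(\mathbf z)$ proves (a).

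(b) Put $\mathbf K=\mathbf I+\sigma^2\mathbf H\mathbf H^T$ and $\mathbf G=\mathbf K^{-1/2}(\mathbf I+\mathbf H)$. Given $M$, a shear takes $\mathbf y$ to $\mathbf H\mathbf w+\mathbf z$. So the quantity in (9) is $\iota=\frac1{2N}\log\det\mathbf K$. The matrix
$$(1+\sigma^{-2})\mathbf I-\mathbf G\mathbf G^T=\mathbf K^{-1/2}(\sigma^{-1}\mathbf I-\sigma\mathbf H)(\sigma^{-1}\mathbf I-\sigma\mathbf H)^T\mathbf K^{-1/2}$$
is positive definite, with determinant $\sigma^{-2N}e^{-2N\iota}$. Hence $\frac1N\mathrm{tr}\,\mathbf G\mathbf G^T\le1+(1-e^{-2\iota})/\sigma^2$.

Pass to a subsequence on which $\iota$ converges. Apply (16) to $\mathbf K^{-1/2}\mathbf y$ with $\nu=1$ and $\epsilon=\rho^{-1/2}$. This gives
$$R\le\tfrac12\log\rho+\tfrac12\log\big(1+(1-e^{-2\iota})/\sigma^2\big)+o(1). \tag{17}$$

Suppose $C_{\rm cut}-R\to0$ along some sequence of powers. If $\gamma\sigma^2\ge1$, then (9) keeps $\iota$ bounded, so (17) stays a constant below $R_2(0)$. If $\gamma\sigma^2<1$, then (9) and $R\le R_2(r)$ force $r\to r_*$ and $\iota\to0$. Now (17) gives $R\le\frac12\log\rho+o(1)$, whereas $C_{\rm cut}\ge\frac12\log((1+\gamma)\rho)$. Both cases are contradictions.

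The final assertion follows from Corollary 3 and (15). ∎

## V. Concluding Remarks

In white noise, noiseless feedback to the source alone never attains the cut-set bound, unlike feedback to the relay. The shortfall is below 0.112 bit, and at a fixed power ratio it has exact order $1/\rho$. No linear relay makes it vanish.

We have not determined the capacity at finite SNR or the exact coefficient of $1/\rho$, and Theorem 2 is proved only for white noise. We do not claim that Theorem 1 exceeds the bound of [1] for every choice of parameters. Filtering may still be preferable at low SNR, and it is far simpler to implement.
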